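\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ea}{E_{\rm all}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\stmt}[2]{\vspace{2mm}\noindent\textbf{#1:} {\itshape #2}\vspace{1mm}}
\begin{document}

\title{One-Shot Aggregation Error Determines the Energy of Strongly Convex Federated Learning up to a Subpolynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The energy consumed by wireless Federated Learning (FL) depends on how similar the devices' data are and on how costly their links are. This paper shows that both effects enter through one function: the smallest error $\sigma(B)$ with which a single aggregation of energy $B$ can estimate the weighted mean of the devices' vectors.
The global loss is $L$-smooth and $\mu$-strongly convex, local losses may be nonconvex, and each transmission delivers one exact gradient. Similarity is described by any family of positive semidefinite quadratic constraints that bounds the differences between the devices' gradient increments.
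For every such family and all link energies, the minimax energy at fixed relative accuracy is the cost of one full round plus $\sup_B B\sqrt{\min\{\sigma(B),L\}/\mu}$. The formula is tight up to a factor that is subpolynomial in the ratio between the energies of a full round and of the cheapest paid link.
The upper bound is attained by a Multi-Scale Aggregation (MSA) strategy in every dimension. The lower bound has an absolute constant and holds, in high dimension, for all randomized adaptive algorithms. A modified version allows unlimited local updates. Explicit rates are derived for clusters with unequal links and for a path-shaped similarity graph.
\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} Learning (FL) trains a shared model on data that stay on the devices. In a wireless network, one upload may cost far more for one device than for another. At the same time, devices with related data can partly stand in for each other. An energy-efficient scheme must therefore decide which devices to hear from, and how often, using both kinds of information.

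Sun et al. \cite{sun} addressed this question by clustering devices according to link quality and data similarity. They assigned different update frequencies to the clusters and tuned frequencies and powers under an energy budget. Their objective is a convergence upper bound for one scheme, as in earlier resource-aware designs \cite{wang19}. Such a bound does not tell how much energy is necessary, or how much of it prior knowledge of similarity can save.

Optimal rates are known when all links cost the same and similarity is a single number $\delta$. For $\mu$-strongly convex losses, Arjevani and Shamir \cite{as} proved a lower bound of order $\sqrt{\delta/\mu}$ rounds, which Kovalev et al. \cite{kov} attained. Khaled and Jin \cite{kj} and Lin et al. \cite{lin} sampled the $K$ devices and obtained $K+K^{3/4}\sqrt{\delta/\mu}$ transmissions, up to logarithms. Lin et al. also proved a nearly matching lower bound under average similarity and nonadaptive sampling. Wang \cite{wang26} proved lower bounds for adaptive device selection among zero-respecting algorithms.

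Finer structure has been used to improve upper bounds. Allen-Zhu et al. \cite{ays} accelerated ridge regression with one level of clusters. Bylinkin et al. \cite{byl} separated the round counts of two device groups with different similarity constants. However, each of these analyses is tied to its own assumption. We know of no characterization that covers a general similarity structure together with unequal link energies.

This paper obtains such a characterization by reducing the learning problem to a single mean-estimation problem. The global loss is smooth and strongly convex, and local losses may be nonconvex, as in \cite{lin}. The contributions are as follows:

\begin{itemize}
\item A Multi-Scale Aggregation (MSA) strategy turns rules for one-shot mean estimation into an accelerated learning algorithm. It applies to every similarity model defined in Section II and to arbitrary link energies.
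\item A lower bound shows that MSA is optimal up to a subpolynomial factor at fixed accuracy, in the worst case over the dimension, when each transmission delivers one gradient. The bound covers adaptive scheduling, randomization and arbitrary query points.
\item Both bounds are extended to unlimited local updates, where they match if a suitable leader exists. The general formula is evaluated up to constants for the leader--member architecture of \cite{sun}. For a path-shaped similarity graph, it improves the leading term of \cite{lin} by a factor of order $\sqrt K$, which is optimal.
\end{itemize}

The main new step is the lower bound. It turns any hard instance of mean estimation into a hard optimization problem, and shows that cheap aggregations cannot be combined over time to avoid its cost.

Section II gives the system model. Section III presents MSA and its convergence. Section IV treats the minimum energy. Section V evaluates two models, and Section VI concludes. Proofs are in the appendices.

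\textit{Notation}: $\|\cdot\|$ is the Euclidean or operator norm; $\mathbf 1$ is the all-ones vector; $\preceq$ is the semidefinite order; $\otimes$ is the tensor product; $\E$ denotes expectation. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants unless a subscript indicates otherwise.

\section{System Model}

The system has a base station (BS) and $K$ devices. Device $k$ holds a differentiable loss $F_k:\R^d\to\R$ and has weight $G_k\ge0$, with $\sum_kG_k=1$.

\subsection{Learning Model}

The goal is to minimize $F=\sum_kG_kF_k$, whose minimum value is $F^*$. An output $\hat x$ is \emph{$\varepsilon$-accurate} if
\begin{equation}
\E[F(\hat x)-F^*]\le\varepsilon\,(F(0)-F^*).
\end{equation}
Throughout, $0<\varepsilon\le1/8$.

A \emph{similarity model} is a family $\mathcal Q$ of positive semidefinite $K\times K$ matrices whose common null space is spanned by $\mathbf 1$. A tuple of vectors $z_1,\dots,z_K$, of any common dimension, is \emph{admissible} if
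\begin{equation}
\sum_{k,l}Q_{kl}\ip{z_k}{z_l}\le1\quad\text{for all }Q\in\mathcal Q.
\end{equation}
Two assumptions are used.

\textbf{A1} \quad $F$ is $\mu$-strongly convex and $\nabla F$ is $L$-Lipschitz, with $L\ge2\mu>0$.

\textbf{A2} \quad For all $x\ne y$, the tuple $z_k=(\nabla F_k(x)-\nabla F_k(y))/\|x-y\|$ is admissible.

The average similarity of \cite{kj,lin} is the single constraint $\sum_kG_k\|z_k-\bar z\|^2\le\delta^2$, where $\bar z=\sum_kG_kz_k$. Pairwise bounds $\|\nabla^2F_k-\nabla^2F_l\|\le\delta_{kl}$ give one rank-one matrix per pair. A connected weighted similarity graph gives its Laplacian. Bounds within and between clusters give one matrix each.

Exact relations can also be added. For example, when losses are mixtures of common class losses, a linear dependence among label histograms gives $\sum_kc_kz_k=0$ with $c\perp\mathbf 1$. This is encoded by $\{tcc^\top:t>0\}$. Unlike the dissimilarity assumption of \cite{sun}, \textbf{A2} constrains gradient increments, so the local minimizers may be arbitrarily far apart.

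\subsection{Communication Model}

A \emph{query} selects a device $k$ and a point $x$, returns $\nabla F_k(x)$ without error, and costs energy $e_k\ge0$. The value $e_k$ includes computation and transmission, and so reflects the quality of the link. A device with $e_k=0$ represents data held by the BS, like the master node of \cite{kov,lin}. Such a device is optional.

We assume $G_k>0$ whenever $e_k>0$. The energy of a full round is $\Ea=\sum_ke_k>0$, and $e_{\min}$ is the smallest positive $e_k$.

An algorithm knows $\mathcal Q$, the weights, the energies, $\mu$ and $L$. It chooses each query from all earlier answers and its own randomness. Its number of queries, free ones included, has a finite cap that does not depend on $d$. Computation at the BS is not charged.

\section{Multi-Scale Aggregation Strategy}

This section first defines the error of a single aggregation. It then nests aggregations of different accuracies, so that cheap ones run often and expensive ones rarely.

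\subsection{One-Shot Aggregation}

An \emph{aggregation rule with budget $B$} is a random vector $w\in\R^K$, taking finitely many values, such that always
\begin{equation}
\sum_kw_k=1,\qquad\sum_{k:w_k\ne0}e_k\le B.
\end{equation}
Its \emph{error} is
\begin{equation}
\sup_{z\text{ admissible}}\Big(\E\Big\|\sum_kw_kz_k-\bar z\Big\|^2\Big)^{1/2}.
\end{equation}
Rules may be biased and may use negative weights. Polling cluster leaders, stratified sampling and importance sampling are all examples.

Let $\sigma(B)$ be the infimum of the error over rules with budget $B$, with $\sigma(B)=\infty$ if there is none. Define
\begin{equation}\label{psi}
\Psi(\ell)=\sup_{B>0}B\sqrt{\min\{\sigma(B),\ell\}},\qquad\Psi=\Psi(L).
\end{equation}
This is finite because $\sigma(B)=0$ for $B\ge\Ea$. Rules depend only on prior knowledge and are designed offline. We do not address the computational cost of finding optimal ones.

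\subsection{MSA Strategy}

Given $\alpha>0$, a point $y$ and a vector $g$, consider the subproblem
\begin{equation}\label{sub}
h(x)=F(x)-\ip{\nabla F(y)-g}{x}+\frac\alpha2\|x-y\|^2 .
\end{equation}
Its gradient is $g+[\nabla F(x)-\nabla F(y)]+\alpha(x-y)$, in which only the bracket is unknown. By \textbf{A2}, a fresh draw of a rule with budget $B$ and error at most $s$ gives an estimate $\widehat\nabla h(x)$ with
\begin{equation}\label{est}
\E\|\widehat\nabla h(x)-\nabla h(x)\|^2\le s^2\|x-y\|^2
\end{equation}
at energy at most $2B$.

An \emph{$\alpha$-solver} maps every input $(y,g)$ to a random point $x$ with
\begin{equation}\label{solver}
\E\|\nabla h(x)\|^2\le\frac{\alpha^2}{16}\,\E\|x-y\|^2 .
\end{equation}
MSA has parameters $\alpha_1\ge3\mu$ and $\Lambda\ge2$. Put
\begin{equation}
\alpha_j=\Lambda^{2(j-1)}\alpha_1,\qquad s_j=\frac{\alpha_j}{120\Lambda},
\end{equation}
and $N=\lceil4\Lambda\ln(200\Lambda^4)\rceil$. Level $j\ge1$ implements an $\alpha_j$-solver $\mathsf S_j$. Every level but the last repeats the step
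\begin{equation}\label{step}
\begin{aligned}
u_t&=(x_t+\tau v_t)/(1+\tau),\\
x_{t+1}&=\mathsf S_{j+1}\big(u_t,\widehat\nabla h(u_t)\big),\\
v_{t+1}&=(1-\tau)v_t+\tau x_{t+1}-\frac\tau\alpha\widehat\nabla h(x_{t+1}).
\end{aligned}
\end{equation}

(1) Last level. This is the first $j\ge1$ with $\alpha_j\ge4L$. It returns $\mathsf S_j(y,g)=y-g/\alpha_j$.

(2) Intermediate levels. On input $(y,g)$, level $j$ takes $h$ from \eqref{sub} with $\alpha=\alpha_j$, and sets $\tau=1/\Lambda$. It starts from $x_0=\mathsf S_{j+1}(y,g)$ and $v_0=y$. It runs $N$ steps, drawing every estimate afresh from a rule with error at most $s_j$, and returns $x_N$.

(3) Global level. Level $0$ uses $h=F$, $\alpha=\mu$, $\tau=\sqrt{\mu/(\mu+\alpha_1)}$ and exact gradients from full rounds. It starts from $x_0=v_0=0$, runs $\lceil(2/\tau)\ln(2/\varepsilon)\rceil$ steps, and outputs the last $x_t$.

Step \eqref{step} is an accelerated proximal extragradient step of Monteiro and Svaiter \cite{ms}, close to the form used in \cite{kov}. Nested reference points appear in nested variance reduction \cite{snvrg}, and the recursion resembles recursive preconditioning \cite{st}.

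\subsection{Convergence Analysis}

Let $m=\max\{16,\min\{\Ea/e_{\min},\sqrt{L/\mu}\}\}$ and
\begin{equation}
\omega=\exp\big(c_0\sqrt{\ln m\,\ln\ln m}\big),
\end{equation}
where $c_0$ is a sufficiently large absolute constant. Then $\omega=m^{o(1)}$. In particular, $\omega\le K^{o(1)}$ when the positive energies are within a factor polynomial in $K$ of each other.

\stmt{Theorem 1}{Under A1 and A2, MSA with suitable parameters and rules is $\varepsilon$-accurate in every dimension. On every run it spends energy
\begin{equation}
O\Big(\Big(\Ea+\frac{\omega\Psi}{\sqrt\mu}\Big)\ln\frac1\varepsilon\Big).
\end{equation}}

\textit{Proof:} See Appendix I.
\vspace{2mm}

The proof also prescribes update frequencies. Up to the factors $\omega$ and $\ln(1/\varepsilon)$, a paid level with budget $B$ runs $\Psi/(B\sqrt\mu)$ times. The factor $\omega$ disappears when the error grows slowly enough as the budget shrinks.

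\stmt{Corollary 1}{Suppose also that $\min\{\sigma(B),L\}\le\rho(\Ea/B)^\nu$ for all $B>0$, where $\rho>0$ and $0<\nu<2$. Then MSA is $\varepsilon$-accurate with energy $O_\nu\big(\Ea(1+\sqrt{\rho/\mu})\ln(1/\varepsilon)\big)$.}

\textit{Proof:} See Appendix I.

\section{Minimum Energy over All Strategies}

\subsection{Problem Formulation}

Let $E^*(\varepsilon)$ be the infimum of all $E$ for which some algorithm spends at most $E$ on every run and is $\varepsilon$-accurate for all losses satisfying \textbf{A1} and \textbf{A2}, in every dimension. The minimization covers clustering, scheduling, aggregation weights and the update rule together.

\subsection{Lower Bound}

\stmt{Theorem 2}{For every similarity model, and all weights and energies,
\begin{equation}\label{lb}
E^*(\varepsilon)\ge\max\Big\{\frac{\Ea}2,\ \frac{\Psi}{81\sqrt\mu}\ln\frac1{4\varepsilon}\Big\}.
\end{equation}}

\textit{Proof:} See Appendix II.
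\vspace{2mm}

Theorems 1 and 2 determine $E^*(\varepsilon)$ within a factor $O(\omega)$ for fixed $\varepsilon$. They do so for all $\varepsilon$ when $\Psi/\sqrt\mu\ge\Ea$. In this sense, prior knowledge helps learning exactly as far as it helps a single aggregation.

The hard losses are quadratic. Their dimension is exponentially large, and the local losses are in general nonconvex. If every $F_k$ is assumed convex, as in \cite{sun}, Theorem 1 still applies, but Theorem 2 is not claimed.

\subsection{Multi-Round Local Updates}

Now let any run of consecutive queries to device $k$ be charged $e_k$ only once. This makes additional local updates free. Let $E^*_{\rm loc}(\varepsilon)$ be the corresponding minimum energy.

Let $\sigma_k$ be the error of the rule that always selects device $k$. Let $\sigma_\circ$ be the infimum of the error over rules that select one random device, regardless of its energy.

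\stmt{Theorem 3}{The bound \eqref{lb} holds for $E^*_{\rm loc}(\varepsilon)$ with $\Psi(\min\{L,\sigma_\circ\})$ in place of $\Psi$. Conversely, for every device $k$ with $\sigma_k\le L$,
\begin{equation}
E^*_{\rm loc}(\varepsilon)=O\Big(\Big(\Ea+\omega\frac{\Psi(\sigma_k)+e_k\sqrt{\sigma_k}}{\sqrt\mu}\Big)\ln\frac1\varepsilon\Big).
\end{equation}}

\textit{Proof:} See Appendices I and II.
\vspace{2mm}

Thus local updates can at best lower the cap $L$ in \eqref{psi} to $\sigma_\circ$. Suppose, for example, that all energies equal one. Then $\sigma(B)\le\sigma_\circ$ for $B\ge1$, so
\begin{equation}
\Psi\le\max\{\sqrt L,\ \Psi(\min\{L,\sigma_\circ\})\}.
\end{equation}
Local updates can therefore remove only a term $\sqrt{L/\mu}$ from the formula. With unit energies we also have $\Psi(\ell)\ge\sqrt\ell$. Hence the two bounds of Theorem 3 match in the same sense as Theorems 1 and 2 if some leader has $\sigma_k\le L$ and $\sigma_k=O(\sigma_\circ)$. They need not match in general.

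\section{Case Studies}

In this section the BS holds a reference loss, treated as an extra device $0$ with zero weight and zero energy.

\subsection{Clusters with Unequal Links}

Let the devices form a tree of depth $p$ rooted at $0$. Device $k$ has a parent $\pi(k)$ with $e_{\pi(k)}\le e_k$, and the similarity model is $\|z_k-z_{\pi(k)}\|\le\delta_k$. The leader--member architecture of \cite{sun} has $p=2$.

Let $\bar G_k$ be the total weight of $k$ and its descendants. Define its contribution as $\vartheta_k=\bar G_k\delta_k$, and put
\begin{equation}
U(B)=\min\Big\{\sum_{k\notin S}\vartheta_k^2:\ \sum_{k\in S}e_k\le B\Big\}.
\end{equation}

\stmt{Corollary 2}{Suppose that $L\ge\sum_k\vartheta_k$, and let $\Psi_{\rm tr}=\sup_{B>0}B\,U(B)^{1/4}$. Then $\Psi_{\rm tr}/p\le\Psi\le21\Psi_{\rm tr}$.}

\textit{Proof:} See Appendix III.
\vspace{2mm}

For example, take $K\ge2C$ equally weighted devices in $C$ equal clusters. Leaders have energy $e_{\rm L}$ and dissimilarity $\delta$ from the BS. Members have energy $e_{\rm M}\ge e_{\rm L}$ and dissimilarity $\delta_{\rm in}$ from their leader. If $L\ge\delta+\delta_{\rm in}$, then
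\begin{equation}\label{two}
\Psi=\Theta\big(e_{\rm L}C^{3/4}\sqrt\delta+e_{\rm M}K^{3/4}\sqrt{\delta_{\rm in}}\big).
\end{equation}
Expensive links pay only for the dissimilarity within clusters. This favors attaching poorly connected devices to similar, well-connected leaders. Grouping by link quality first, as in \cite{sun}, gives up that option.

\subsection{A Similarity Graph}

Let devices $1,\dots,K$ have equal weights and unit energies. Suppose that their data vary gradually along a path:
\begin{equation}\label{path}
K\sum_{k=1}^K\|z_k-z_{k-1}\|^2\le\delta^2,\qquad\delta\le L .
\end{equation}

\stmt{Corollary 3}{Under \eqref{path}, $E^*(\varepsilon)$ is $\Omega\big(K+K^{1/4}\sqrt{\delta/\mu}\,\ln(1/\varepsilon)\big)$ and $O\big((K+K^{1/4}\sqrt{\delta/\mu})\ln(1/\varepsilon)\big)$.}

\textit{Proof:} See Appendix III.
\vspace{2mm}

The scalar tuple $z_k=k\delta/K$ shows that the average similarity of this model is of order $\delta$. The guarantee of \cite{lin} therefore has the leading term $K^{3/4}\sqrt{\delta/\mu}$, which is larger by a factor $\sqrt K$.

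\section{Conclusion}

This paper relates the minimum energy of strongly convex FL to the error of one aggregation, for every similarity model of Section II and arbitrary link energies. MSA attains the lower bound up to a subpolynomial factor at fixed accuracy. It remains open whether that factor is needed, and whether the two bounds for local updates can be made to agree for every model. Lower bounds for convex local losses, stochastic gradients and analog channel noise are outside the present analysis.

\section*{Appendix I}

All random variables below take finitely many values.

\textit{1) One step.} Fix a level that runs \eqref{step}. Its function $h$ is $\alpha$-strongly convex, with minimizer $x_h$, and $\tau\le1/2$. Put $\alpha'=\alpha/\tau^2$ and $\lambda=\alpha'-\alpha\ge3\alpha'/4$. Define
\begin{equation}
\Phi_t=h(x_t)-h(x_h)+\frac\alpha2\|v_t-x_h\|^2 .
\end{equation}
Let $\xi$ and $\xi'$ be the errors of the gradient estimates at $u_t$ and $x_{t+1}$. Write $x^+=x_{t+1}$, $g^+=\nabla h(x^+)$, and
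\begin{equation}
r=g^++\lambda(x^+-u_t),\qquad X=\lambda^2\E\|x^+-u_t\|^2 .
\end{equation}
The subproblem passed to level $j+1$ has gradient $r+\xi$ at $x^+$. Its parameter $\alpha_{j+1}$ equals $\alpha'$ if $j\ge1$, and $\lambda$ if $j=0$. Suppose that $\mathsf S_{j+1}$ is an $\alpha_{j+1}$-solver. Then $\E\|r+\xi\|^2\le X/9$, so
\begin{equation}\label{res}
\E\|r\|^2\le2X/9+2\E\|\xi\|^2 .
\end{equation}

Let $v^\circ$ and $\Phi^\circ$ be the values of $v_{t+1}$ and $\Phi_{t+1}$ with $\xi'$ replaced by zero. Expanding the square and using convexity of $\|\cdot\|^2$ gives
\begin{equation}
\begin{aligned}
\tfrac\alpha2\|v^\circ-x_h\|^2\le{}&(1-\tau)\tfrac\alpha2\|v_t-x_h\|^2+\tfrac{\tau\alpha}2\|x^+-x_h\|^2\\
&-\tau\ip{g^+}{x^+-x_h}+\tfrac1{2\alpha'}\|g^+\|^2\\
&-\tau(1-\tau)\ip{g^+}{v_t-x^+}.
\end{aligned}
\end{equation}
Convexity and strong convexity of $h$ give
\begin{equation}
\begin{aligned}
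h(x^+)-h(x_h)\le{}&(1-\tau)[h(x_t)-h(x_h)]\\
&+(1-\tau)\ip{g^+}{x^+-x_t}\\
&+\tau\ip{g^+}{x^+-x_h}-\tfrac{\tau\alpha}2\|x^+-x_h\|^2 .
\end{aligned}
\end{equation}
Add these inequalities. Since $x^+-x_t-\tau(v_t-x^+)=(1+\tau)(x^+-u_t)$ and $1-\tau^2=\lambda/\alpha'$,
\begin{equation}
\E\Phi^\circ\le(1-\tau)\E\Phi_t+\frac{\E\|r\|^2-X}{2\alpha'} .
\end{equation}
We have $\E\|g^+\|^2\le2\E\|r\|^2+2X$. With \eqref{res}, this implies
\begin{equation}
\E\|r\|^2-X+\tfrac14\E\|g^+\|^2\le3\E\|\xi\|^2 .
\end{equation}
Young's inequality gives $\Phi_{t+1}\le(1+\frac\tau2)\Phi^\circ+(1+\frac2\tau)\frac{\tau^2}{2\alpha}\|\xi'\|^2$. Combining the last three bounds and using $\tau\le1/2$,
\begin{equation}\label{one}
\begin{aligned}
\E\Phi_{t+1}+\frac{\E\|g^+\|^2}{8\alpha'}\le{}&\Big(1-\frac\tau2\Big)\E\Phi_t\\
&+\frac{2\tau}\alpha\big(\E\|\xi\|^2+\E\|\xi'\|^2\big).
\end{aligned}
\end{equation}

\textit{2) Every level $j\ge1$ is a solver.} At the last level, $\nabla h(x)=\nabla F(x)-\nabla F(y)$ has norm at most $\alpha_j\|x-y\|/4$, which gives \eqref{solver}. Proceed by backward induction. At an intermediate level, put $D=\|x_h-y\|$ and $\theta=1/(120\Lambda)$.

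The initial call addresses $\tilde h=h+\frac\lambda2\|\cdot-y\|^2$, which is $\alpha'$-strongly convex. Therefore
\begin{equation}
\begin{aligned}
\E\tilde h(x_0)&\le\tilde h(x_h)+\frac{\E\|\nabla\tilde h(x_0)\|^2}{2\alpha'}\\
&\le h(x_h)+\frac\lambda2D^2+\frac{\alpha'}{32}\E\|x_0-y\|^2 .
\end{aligned}
\end{equation}
Since $\alpha'/32\le\lambda/2$, we get $\E h(x_0)-h(x_h)\le\lambda D^2/2$. Hence $\E\Phi_0\le\Lambda^2\alpha D^2/2$.

The points $x_t$, $v_t$ and $u_t$ have squared distance at most $2\Phi_t/\alpha$ from $x_h$, and so at most $4\Phi_t/\alpha+2D^2$ from $y$. By \eqref{est} with $s=\theta\alpha$, the last term of \eqref{one} is at most
\[
8\tau\theta^2(\E\Phi_t+\E\Phi_{t+1}+\alpha D^2).
\]
Use $8\theta^2\le1/8$ on the first two terms, move $\E\Phi_{t+1}$ to the left, and divide by $1-\tau/8$. This yields
\begin{equation}
\E\Phi_{t+1}+\frac{\E\|g^+\|^2}{8\alpha'}\le\Big(1-\frac\tau4\Big)\E\Phi_t+9\tau\theta^2\alpha D^2 .
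\end{equation}
After $N$ steps,
\begin{equation}
\frac{\E\|\nabla h(x_N)\|^2}{8\Lambda^2\alpha}\le\Big(\frac{\Lambda^2}2e^{-N\tau/4}+36\theta^2\Big)\alpha D^2\le\frac{\alpha D^2}{200\Lambda^2}.
\end{equation}
Thus $\E\|\nabla h(x_N)\|^2\le\alpha^2D^2/25$. Strong convexity gives $D\le\|x_N-y\|+\|\nabla h(x_N)\|/\alpha$. Minkowski's inequality now yields \eqref{solver}.

\textit{3) Accuracy and energy.} At level $0$, $\xi=\xi'=0$ and $\Phi_0\le2(F(0)-F^*)$. So \eqref{one} proves $\varepsilon$-accuracy.

Let $b_j$ be the largest energy of a set of devices selected at level $j$. In each global step, level $j$ is called $(N+1)^{j-1}$ times, and each call spends at most $4Nb_j$ at that level. Since $N+1\le50\Lambda\ln\Lambda$, the total energy is
\begin{equation}\label{total}
O\Big(\sqrt{\frac{\alpha_1}\mu}\,\Big[\Ea+\sum_{j\ge1}(50\Lambda\ln\Lambda)^jb_j\Big]\ln\frac1\varepsilon\Big).
\end{equation}

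\textit{4) Proof of Theorem 1.} If $\Psi=0$, replace it by a sufficiently small positive number. Choose
\begin{equation}
\alpha_1=3\mu+\frac{\Psi^2}{\Ea^2},\qquad B_j=\frac{22\Lambda\Psi}{\sqrt{\alpha_j}} .
\end{equation}
By \eqref{psi}, $\min\{\sigma(B_j),L\}\le\alpha_j/(484\Lambda^2)$. At an intermediate level this is less than both $L$ and $s_j$. Hence a suitable rule with budget $B_j$ exists, and $b_j\le B_j$.

If $b_j>0$, then $e_{\min}\le B_j\le22\Lambda^{2-j}\Ea$. Also, level $j\ge2$ exists only if $3\mu\Lambda^{2(j-2)}<4L$. So $b_j=0$ for $j>J=2+\ln(22m)/\ln\Lambda$. The sum in \eqref{total} is therefore at most
\[
44\Lambda^2(50\ln\Lambda)^J\,\Psi/\sqrt{\alpha_1}.
\]
The choice $\ln\Lambda=\sqrt{\ln m\ln\ln m}$ makes this $O(\omega\Psi/\sqrt{\alpha_1})$. Finally, $\Ea\sqrt{\alpha_1/\mu}\le\sqrt3\Ea+\Psi/\sqrt\mu$. \hfill$\square$

\textit{5) Proof of Corollary 1.} Take $\alpha_1=3\mu+\rho$ and $B_j=\Ea(2\rho/s_j)^{1/\nu}$. At an intermediate level $s_j<L$, so $\sigma(B_j)\le s_j/2$. Moreover,
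\[
B_j\le\Ea(240\Lambda)^{1/\nu}\Lambda^{-2(j-1)/\nu}.
\]
Since $2/\nu>1$, some $\Lambda\ge2$ depending only on $\nu$ satisfies $50\Lambda^{1-2/\nu}\ln\Lambda\le1/2$. The sum in \eqref{total} is then $O_\nu(\Ea)$. \hfill$\square$

\textit{6) Upper bound of Theorem 3.} End the recursion at the first $j\ge1$ with $\alpha_j\ge8\sigma_k$. There, device $k$ forms $h_k$ by replacing $F$ with $F_k$ in \eqref{sub}. The map $\nabla F_k-\nabla F$ is $\sigma_k$-Lipschitz, so $h_k$ is smooth and $(7\alpha_j/8)$-strongly convex.

Local gradient descent from $y$ reaches $\|\nabla h_k(x)\|\le\alpha_j\|x-y\|/8$ in a number of steps bounded in terms of $L/\alpha_j$. Since $\|\nabla h(x)-\nabla h_k(x)\|\le\sigma_k\|x-y\|$, this gives \eqref{solver} at energy $e_k$.

Now repeat part 4, with $\Psi$ replaced by $\Psi(\sigma_k)+e_k\sqrt{\sigma_k}$ and the cap $L$ replaced by $\sigma_k$. Intermediate levels have $\alpha_j<8\sigma_k\le8L$, so the required rules exist and the same $J$ applies. If the last level is $j=1$, its energy $e_k\le\Ea$ is absorbed in \eqref{total}. Otherwise $\alpha_j<8\Lambda^2\sigma_k$, which gives $e_k\le B_j$, and this level is counted like the others. \hfill$\square$

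\section*{Appendix II}

We prove Theorem 2 and the lower bound of Theorem 3 together. In the first case, put $\ell=L$ and call each query a \emph{contact}. In the second, put $\ell=\min\{L,\sigma_\circ\}$ and call each run of queries charged once a contact. Fix an $\varepsilon$-accurate algorithm with energy at most $E$ and at most $M$ queries.

\textit{1) Half a round is necessary.} Suppose $E<\Ea/2$. In dimension one, give every device the loss $\mu x^2/2$. Pick device $k$ with probability $e_k/\Ea$, and add $\pm x/G_k$ to its loss with a uniformly random sign. Both assumptions hold.

Fix the algorithm's randomness and run it on the unmodified losses. It misses $k$ with probability greater than $1/2$. In that event it behaves identically on the modified losses, and its gap averaged over the sign is at least the initial gap. This contradicts $\varepsilon\le1/8$. Hence $E\ge\Ea/2$.

\textit{2) Least favorable vectors.} Fix $B>0$ such that
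\[
s=\min\{\sigma(B),\ell\}/\sqrt2>0 .
\]
Then $B<\Ea\le2E$. Call a set of devices \emph{cheap} if its energy is at most $B$. With local updates, call every singleton cheap as well.

Let $G$ be the vector of weights. The Gram matrices of admissible tuples with $\bar z=0$ form the set
\begin{equation}
\mathcal C=\{\Sigma\succeq0:\Sigma G=0,\ \operatorname{tr}(Q\Sigma)\le1\ \forall Q\in\mathcal Q\}.
\end{equation}
It is closed and convex. It is bounded because a finite sum of members of $\mathcal Q$ is positive definite on $G^\perp$.

Translating a tuple changes neither its admissibility nor the error of a rule on it. So the squared error of a rule is $\max_{\Sigma\in\mathcal C}\operatorname{tr}(\Sigma\,\E[ww^\top])$. The minimax theorem allows infimum and maximum to be exchanged for a bilinear function on two finite-dimensional convex sets, one of them compact \cite{sion}. It yields $\Sigma_B\in\mathcal C$ with $w^\top\Sigma_Bw\ge\sigma(B)^2$ for every deterministic rule $w$ with budget $B$. If there is no such rule, take $\Sigma_B=0$. The same argument yields $\Sigma_\circ\in\mathcal C$ whose diagonal entries are at least $\sigma_\circ^2$. Such least favorable inputs are classical in randomized quadrature \cite{novak}.

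Let $z_k\in\R^K$ have Gram matrix $(\Sigma_B+\Sigma_\circ)/2$. In $\R^{K+1}$, put
\begin{equation}
a_k=(z_k/s,\,1),\qquad\bar a=\sum_kG_ka_k=(0,1).
\end{equation}
If $w$ is supported on a cheap set and $\sum_kw_k=t$, then $\|\sum_kw_kz_k\|\ge|t|s$ by scaling. Therefore
\begin{equation}\label{angle}
\Big\|\sum_kw_ka_k-\bar a\Big\|^2\ge t^2+(1-t)^2\ge\frac12 .
\end{equation}

\textit{3) The quadratic losses.} We combine Nesterov's chain \cite{nes} with the creation operators of free probability \cite{vdn}. Each link of the chain is spread over all devices, in the spirit of the dense hiding of Peng et al. \cite{peng}. Put $n=\lfloor2E/B\rfloor+2$ and $T=2n$, so that $T\le12E/B$. Let
\begin{equation}
\mathcal F=\bigoplus_{t=0}^T(\R^{K+1})^{\otimes t}.
\end{equation}
Write $x_t$ for the degree-$t$ part of $x\in\mathcal F$, $\Delta_t$ for the projector onto that degree, and $o$ for the unit vector $1$ of degree zero.

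For $a\in\R^{K+1}$, let $R(a)$ map $x_t$ to $x_t\otimes a$ for $t<T$, and map $x_T$ to zero. The symmetric operator $A(a)=R(a)+R(a)^\top$ is linear in $a$, and $\|A(a)\|\le2\|a\|$.

Put $\gamma=s/8$. Let $q\in(0,1)$ solve $\gamma(1-q)^2=\mu q$, and put $\beta=\mu+\gamma(1-q)$. Device $k$ receives the loss $\frac12\ip x{H_kx}-\beta\ip ox$, where
\begin{equation}
H_k=\mu I+\gamma\big(2I-\Delta_0-q\Delta_T-A(a_k)\big).
\end{equation}
The mean $H=\sum_kG_kH_k$ satisfies
\begin{equation}\label{form}
\begin{aligned}
\ip x{Hx}={}&\mu\|x\|^2+\gamma\sum_{t<T}\|x_{t+1}-x_t\otimes\bar a\|^2\\
&+\gamma(1-q)\|x_T\|^2 .
\end{aligned}
\end{equation}
Hence $\mu I\preceq H\preceq(\mu+4\gamma)I\preceq LI$, which is \textbf{A1}.

For $c\perp\mathbf 1$, the common terms cancel, and
\[
\Big\|\sum_kc_kH_k\Big\|\le\frac14\Big\|\sum_kc_kz_k\Big\| .
\]
Each $Q\in\mathcal Q$ is a sum of matrices $cc^\top$ with $c\perp\mathbf 1$. Summing the squared bounds and using admissibility of $z$ proves \textbf{A2}.

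Let $x^*=\sum_{t=0}^Tq^t\bar a^{\otimes t}$. The identity $\mu+\gamma(2-q-1/q)=0$ gives $Hx^*=\beta o$, so $x^*$ is the minimizer and the initial gap is $\beta/2$. By \eqref{form}, the relative gap of any $x$ is at least
\begin{equation}\label{gap}
\|x_T-q^T\bar a^{\otimes T}\|^2 .
\end{equation}

\textit{4) What a schedule can reach.} Consider a sequence of queried devices. Let $\mathcal W$ be the span of $o$ and of all words $a_{k_1}\otimes\dots\otimes a_{k_t}$, with $t\le T$, for which $(k_1,\dots,k_t)$ is a subsequence. The operator $R(a_k)$ appends a letter, and its transpose deletes the last letter up to a scalar. So $H_k$ maps $\mathcal W$ into the corresponding space for the sequence extended by $k$.

\stmt{Lemma 1}{For every sequence with energy at most $E$, every $x\in\mathcal W$ has relative gap at least $q^{2T}/2$.}

\textit{Proof:} Divide the contacts into consecutive epochs. A contact with energy above $B$ is an epoch by itself. The others are cut greedily into maximal consecutive groups with energy at most $B$. Two successive epochs cost more than $B$, so there are at most $n-1$ epochs. Append empty epochs to obtain exactly $n$.

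In each epoch, either the devices form a cheap set or there is just one query. If epoch $i$ is cheap, let $P_i$ be the orthogonal projector onto the span of its vectors $a_k$. Otherwise let $P_i=0$. Put $P_i^\perp=I-P_i$. By \eqref{angle},
\[
\eta_i=\|P_i^\perp\bar a\|^2\ge1/2 .
\]

For integers $0=t_0<t_1<\dots<t_n\le T$, define
\begin{equation}
\Pi_{\mathbf t}=\Big[\bigotimes_{i=1}^n\big(P_i^{\otimes(t_i-t_{i-1}-1)}\otimes P_i^\perp\big)\Big]\otimes I^{\otimes(T-t_n)} .
\end{equation}
Suppose $\mathbf t$ and $\mathbf t'$ first differ at index $i$. At position $\min\{t_i,t_i'\}$, one projector has the factor $P_i^\perp$ and the other has $P_i$. These projectors are therefore mutually orthogonal, and $\Pi=\sum_{\mathbf t}\Pi_{\mathbf t}$ is an orthogonal projector.

We claim that $\Pi$ annihilates every word of length $T$ that generates $\mathcal W$. Fix a subsequence giving the word, and let $T_i$ count its letters from the first $i$ epochs, with $T_0=0$. Suppose that $\Pi_{\mathbf t}$ does not annihilate it. We show by induction that $t_i\ge T_i$. Indeed, $t_i>t_{i-1}\ge T_{i-1}$. If epoch $i$ is cheap, $P_i^\perp$ annihilates the letters in positions $T_{i-1}+1,\dots,T_i$, so $t_i>T_i$. Otherwise $T_i\le T_{i-1}+1\le t_i$. The last epoch is empty, so $t_n>t_{n-1}\ge T_{n-1}=T$. This contradiction proves the claim.

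On the other hand,
\begin{equation}
\|\Pi\bar a^{\otimes T}\|^2=\sum_{\mathbf t}\prod_{i=1}^n(1-\eta_i)^{t_i-t_{i-1}-1}\eta_i .
\end{equation}
This is the probability that $n$ independent geometric waiting times, with success probabilities $\eta_i\ge1/2$, sum to at most $2n$. It is at least the probability of $n$ or more heads in $2n$ fair tosses, and hence at least $1/2$. Applying $\Pi$ inside \eqref{gap} proves the lemma. \hfill$\square$

\vspace{2mm}
\textit{5) Arbitrary query points.} We replicate the instance and rotate it at random, following the idea of the lifting in \cite{chewi}. Let $n_0=\dim\mathcal F$ and $n_1=2n_0(M+1)$, and fix a unit vector $f\in\R^{n_1}$. Let $V$ be a Haar-distributed orthogonal map of $\mathcal F\otimes\R^{n_1}$. Give device $k$ the quadratic loss with gradient
\begin{equation}
V\big[(H_k\otimes I)V^\top x-\beta\,o\otimes f\big].
\end{equation}
The operator norm bounds of part 3 are unchanged, so \textbf{A1} and \textbf{A2} hold. The minimizer is $V(x^*\otimes f)$, and the initial gap is still $\beta/2$.

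Generate $V$ gradually. At any time, $V$ has been revealed on a subspace $Y$, initially zero. Given the past, the rest of $V$ is a uniformly random isometry from $Y^\perp$ onto $(VY)^\perp$.

To answer a query $x$, first reveal $V^\top x$. If $x\notin VY$, this adds a uniformly random direction of $Y^\perp$ to $Y$. Generate that direction by projecting a fresh standard Gaussian vector onto $Y^\perp$. Then add $(H_k\otimes I)V^\top x-\beta\,o\otimes f$ to $Y$ and reveal its image, which is the answer. At the end, reveal $V^\top\hat x$ in the same way.

At most $M+1$ Gaussian vectors are needed, and they can be drawn in advance. View them as $n_0\times n_1$ matrices, and let $Z\subset\R^{n_1}$ be the span of all their rows. The space $\mathcal F\otimes Z$ contains these vectors and is invariant under every $H_k\otimes I$. By induction over the queries,
\begin{equation}
Y\subset\mathcal W\otimes f+\mathcal F\otimes Z ,
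\end{equation}
where $\mathcal W$ belongs to the sequence queried so far.

Thus $V^\top\hat x=x\otimes f+\zeta$ with $x\in\mathcal W$ and $\zeta\in\mathcal F\otimes Z$. Let $P$ project onto $Z^\perp$. The projector $I\otimes P$ commutes with $H\otimes I$ and annihilates $\zeta$. So the relative gap of $\hat x$ is at least $\|Pf\|^2$ times that of $x$. Lemma 1 holds for every sequence, including the one chosen adaptively, and bounds the latter below by $q^{2T}/2$.

The law of $Z$ is rotation invariant and $\dim Z\le n_1/2$, so $\E\|Pf\|^2\ge1/2$. The algorithm is $\varepsilon$-accurate for every $V$. Averaging over $V$ gives $\varepsilon\ge q^{2T}/4$.

\textit{6) Conclusion.} We have $\ln(1/q)\le q^{-1/2}-q^{1/2}=\sqrt{8\mu/s}$ and $T\le12E/B$. Therefore
\begin{equation}
\ln\frac1{4\varepsilon}\le\frac{24E}B\sqrt{\frac{8\mu}s}\le\frac{81E\sqrt\mu}{B\sqrt{\min\{\sigma(B),\ell\}}} .
\end{equation}
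Rearranging and taking the supremum over $B$ proves both lower bounds. \hfill$\square$

\section*{Appendix III}

\textit{1) Proof of Corollary 2.} Telescoping along the tree gives
\begin{equation}\label{tele}
\bar z=z_0+\sum_k\bar G_k(z_k-z_{\pi(k)}).
\end{equation}
For the lower bound, take $z_0=0$ and $z_k=z_{\pi(k)}+\delta_kf_k$, with orthonormal $f_k$. Then $\bar z=\sum_k\vartheta_kf_k$. The vectors of a set with energy at most $B$ involve only those $f_k$ that belong to its members and their ancestors. These devices have total energy at most $pB$, so $\sigma(B)^2\ge U(pB)$. Since $\sqrt{U}\le L$, this gives $\Psi\ge\Psi_{\rm tr}/p$.

For the upper bound, fix $B>0$ and let $S_j$ attain $U(2^jB)$ for $j\ge0$. For each $k$ with $\vartheta_k>0$, let $j(k)$ be the first $j$ with $k\in S_j$. Keep the $k$-th term of \eqref{tele} independently with probability $3^{-j(k)}$, and divide it by that probability, as in \cite{ht}. The estimate is unbiased, and its mean squared error is at most
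\begin{equation}
\sum_{j\ge1}3^j\,U(2^{j-1}B)\le4\Psi_{\rm tr}^4/B^4 .
\end{equation}
Each kept term involves $k$ and its parent. The expected energy is therefore at most $2B\sum_{j\ge0}(2/3)^j=6B$.

Condition on the event that the energy is at most $12B$. It has probability at least $1/2$, so the mean squared error at most doubles. Hence $\sigma(12B)^2\le8\Psi_{\rm tr}^4/B^4$, and $\Psi\le12\cdot8^{1/4}\Psi_{\rm tr}\le21\Psi_{\rm tr}$. \hfill$\square$

For the lower bound in \eqref{two}, evaluate $U$ at $Ce_{\rm L}/2$ and at $(K-C)e_{\rm M}/2$. These budgets omit at least half of the leaders and half of the members, respectively. For the upper bound, $U(B)\le\delta^2/C+\delta_{\rm in}^2/K$ always holds. Moreover, $U(B)\le\delta_{\rm in}^2/K$ for $B\ge Ce_{\rm L}$, and $U(B)=0$ for $B\ge Ke_{\rm M}$.

\textit{2) Proof of Corollary 3.} For $B<1$, the estimate $z_0$ has error at most $\delta$, by the Cauchy--Schwarz inequality. For $1\le B\le K$, divide the devices into $n=\lfloor B\rfloor$ intervals of size at most $2K/n$. Sample one device uniformly and independently from each interval $I$, with weight $|I|/K$.

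Let $\mathcal E_I$ be the sum of $\|z_k-z_{k-1}\|^2$ over the edges inside $I$. Any two vectors of $I$ have squared distance at most $|I|\mathcal E_I$. The estimate is unbiased, so its mean squared error is at most
\begin{equation}
\sum_I\frac{|I|^3}{K^2}\mathcal E_I\le\frac{8\delta^2}{n^3}.
\end{equation}
Thus $\sigma(B)\le8\delta B^{-3/2}$ for all $B>0$. Corollary 1 with $\nu=3/2$ and $\rho=8\delta K^{-3/2}$ gives the upper bound.

For the lower bound, take $z_0=0$ and orthogonal $z_1,\dots,z_K$ of norm $\delta/(\sqrt2K)$. This tuple satisfies \eqref{path}. A rule with budget $K/2$ omits at least $K/2$ devices, so $\sigma(K/2)^2\ge\delta^2/(4K^3)$. Hence $\Psi\ge K^{1/4}\sqrt{\delta/8}$, and Theorem 2 completes the proof. \hfill$\square$

\end{document}
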